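# A viscosity-type iteration for split variational inclusion problems with nonexpansive fixed point constraints in a Banach space under an Opial-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Izuchukwu, Isiogugu and Okeke approximated a common solution of finitely many split variational inclusions between a Hilbert space $H$ and a uniformly convex and uniformly smooth Banach space $E$, subject to fixed point constraints in $H$. We extend their theorem to fixed point constraints $Bx\in F(U)$ in $E$. Here $B:H\to E$ is bounded and linear, and $U$ is nonexpansive for the norm of $E$ or belongs to a wider class of demiclosed multivalued mappings of demicontractive type.

For consistent problems, our iteration converges strongly whenever each such $B$ satisfies an Opial-type condition: the duality mapping sends $\{Be_n\}$ to a weakly null sequence for every orthonormal sequence $\{e_n\}$. This holds if $E=\ell_p$, $1<p<\infty$, or if $B$ is compact. The condition is necessary up to a perturbation of rank two. If it fails, then after such a perturbation no deterministic method that evaluates $U$ solves all consistent problems, even in the weak topology. This obstruction occurs in every $L_p[0,1]$ with $1<p<\infty$, $p\ne2$.

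Each step of our iteration contains a finite but expensive search. We show that in $\ell_p$, $p\neq2$, no deterministic method has a dimension-free bound on the number of evaluations needed to reach a small residual.

**MSC:** 47H06; 47H09; 47H10; 47J25; 49J40

**Keywords:** Split variational inclusion; Viscosity method; Nonexpansive mapping; Accretive operator; Opial's property; Resisting oracle

## 1 Introduction

Let $H$ be a real Hilbert space, $M:H\to2^H$ a maximal monotone operator and $N:H\to H$ an inverse strongly monotone mapping. The variational inclusion problem asks for a point $x$ with $0\in Mx+Nx$. In its split version, the image of $x$ under a bounded linear operator must solve a second inclusion. This model grew out of the split feasibility problem of Censor and Elfving [7]. It was studied in Hilbert spaces by Byrne et al. [6] and Moudafi [21], and Kazmi and Rizvi [15] combined it with a fixed point problem and the viscosity method [20].

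Takahashi and Yao [25] placed the second inclusion in a Banach space $E$. Izuchukwu, Isiogugu and Okeke [13] then considered finite families: find $x\in H$ such that

$$x\in\bigcap_{k=1}^K F(S^k),\qquad 0\in (M^j+N^j)x\quad(j\le J),\qquad 0\in Q^i(A^ix)\quad(i\le I).\tag{1.1}$$

Their main result can be summarized as follows.

**Theorem 1.1** ([13, Theorem 3.2]) *Let $E$ be uniformly convex and uniformly smooth. Let $A^i:H\to E$ be bounded and linear, $Q^i:E\to2^{E^*}$ and $M^j:H\to2^H$ maximal monotone, and $N^j$ inverse strongly monotone. Let $S^k$ be multivalued type-one demicontractive mappings of $H$ with $\mathrm{Id}-S^k$ demiclosed at zero. If (1.1) is consistent, then under conditions on the control sequences a viscosity-type iteration, whose stepsizes do not involve $\|A^i\|$, converges strongly to a solution.*

Later work added inertial terms (Ogwo et al. [22]). In Hilbert spaces it also treated multiple output sets (Uzor et al. [26]) and infinite families of demicontractive mappings (Godwin et al. [10]).

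**Remark 1.2** The fixed point constraints in (1.1) all lie in $H$. The constraints in $E$ are handled by the step

$$x\mapsto x-\gamma A^*J_E(Ax-TAx),\tag{1.2}$$

where $J_E$ is the duality mapping and $T$ is a metric resolvent. The step works because, for some $\kappa>0$,

$$\langle y-z,\,J_E(y-Ty)\rangle\ge\kappa\|y-Ty\|^2,\qquad z\in F(T).\tag{1.3}$$

This inequality is affine in $z$, so it places $F(T)$ in a half-space. Takahashi [24] admitted fixed point constraints in $E$ by taking (1.3) as the definition of a demimetric mapping; see also [14]. A nonexpansive mapping $U$ of $E$, such as the resolvent of an accretive operator, satisfies instead

$$\langle y-Uy,\,J_E(y-z)\rangle\ge0,\qquad z\in F(U).$$

Outside Hilbert spaces this is in general not affine in $z$. Indeed, with $T=U$ the step (1.2) can cause divergence even when $\dim E=2$ (Example 5.1).

**Question** Can Theorem 1.1 be extended to include constraints

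$$B^lx\in F(U^l),\qquad l=1,\dots,L,\tag{1.4}$$

where $B^l:H\to E$ is bounded and linear and $U^l$ is nonexpansive for the norm of $E$?

To our knowledge, this has not been settled even for $E=\ell_p$. We show that the answer depends on the geometry of $B^l$.

First, we give an iteration that converges strongly for consistent problems (1.1), (1.4) when each $B^l$ is an *Opial operator* (Definition 2.3 and Theorem 3.4). Nothing new is required of the $A^i$, and for $L=0$ we recover the iteration of [13].

Second, we prove that for deterministic methods this condition is necessary, up to a perturbation of rank two (Theorem 3.9).

Third, we apply the result to split problems involving accretive operators. Finally, we show that the answer is negative in $L_p$, $p\ne2$, and that the positive answer in $\ell_p$, $p\neq2$, cannot come with a dimension-free complexity bound. Both statements concern deterministic methods.

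Our proofs use several known ideas: a pigeonhole argument on orthogonal increments, the Frank–Wolfe method [9], the subsequence technique of Maingé [17], and the resisting oracles of Nemirovski and Yudin [27]. The negative result is related in spirit to Bakushinskii's theorem on regularization without a noise level [2]. The examples in $L_p$ and $\ell_p$ build on Opial's example [23].

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $E$ is a real uniformly convex and uniformly smooth Banach space with modulus of convexity $\delta_E$. Weak convergence is written $\rightharpoonup$.

The normalized duality mapping $J_E$ is single-valued, satisfies $J_E(ty)=tJ_Ey$ for $t\in\mathbb R$, and is uniformly continuous on bounded sets. Moreover (see [8]),

$$\|y+z\|^2\ge\|y\|^2+2\langle z,J_Ey\rangle .\tag{2.1}$$

For points of $H$ and nonnegative weights $\lambda_0,\dots,\lambda_m$ with sum one,

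$$\Big\|\sum_i\lambda_iz_i-q\Big\|^2\le\sum_i\lambda_i\|z_i-q\|^2-\lambda_0\sum_{i\ge1}\lambda_i\|z_i-z_0\|^2.\tag{2.2}$$

Let $P(E)$ be the family of nonempty proximinal subsets of $E$. For $U:E\to P(E)$, put $F(U)=\{y:y\in Uy\}$, and let $P_Uy$ be the set of points of $Uy$ nearest to $y$. We say that $\mathrm{Id}-U$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $\operatorname{dist}(y_n,Uy_n)\to0$ imply $y\in F(U)$.

Let $\mathcal H$ denote the Hausdorff distance. A mapping $S:H\to P(H)$ is of *type one* if $\|u-v\|\le\mathcal H(Sx,Sy)$ for all $u\in P_Sx$ and $v\in P_Sy$. It is *demicontractive* with coefficient $\theta\in[0,1)$ if $F(S)\neq\emptyset$ and

$$\mathcal H^2(Sx,Sq)\le\|x-q\|^2+\theta\operatorname{dist}^2(x,Sx),\qquad q\in F(S).$$

Since $P_Sq=\{q\}$, these two properties give

$$\|u-q\|^2\le\|x-q\|^2+\theta\|x-u\|^2,\qquad u\in P_Sx,\ q\in F(S).\tag{2.3}$$

**Definition 2.1** A mapping $U:E\to P(E)$ belongs to the class $\mathcal D(E)$ if $F(U)\ne\emptyset$, $\mathrm{Id}-U$ is demiclosed at zero, and there is a *gauge* $\varphi:(0,\infty)^2\to(0,\infty)$ such that

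$$\langle y-u,J_E(y-z)\rangle\ge\varphi(r,\varepsilon)\|y-u\|\tag{2.4}$$

whenever $z\in F(U)$, $u\in P_Uy$, $\|y-z\|\le r$ and $\|y-u\|\ge\varepsilon$.

**Lemma 2.2**

(i) *Every nonexpansive $U:E\to E$ with a fixed point belongs to $\mathcal D(E)$, with $\varphi(r,\varepsilon)=\frac\varepsilon2\,\delta_E(\min\{2,\varepsilon/r\})$.*

(ii) *Every type-one demicontractive $S:H\to P(H)$ with $\mathrm{Id}-S$ demiclosed at zero belongs to $\mathcal D(H)$.*

(iii) *If $U\in\mathcal D(E)$, then $F(U)$ is closed and convex.*

*Proof* (i) Demiclosedness is Browder's theorem [5]. Put $a=y-z$ and $v=y-Uy$, with $\|a\|\le r$ and $\|v\|\ge\varepsilon$. Since $\|a-v\|\le\|a\|$, we have $\|v\|\le2\|a\|$ and

$$\|a-v/2\|\le\|a\|(1-\delta_E(\varepsilon/r)).$$

Applying $J_Ea$ to $a-v/2$ gives

$$\langle v,J_Ea\rangle\ge2\|a\|^2\delta_E(\varepsilon/r)\ge\tfrac12\|v\|^2\delta_E(\varepsilon/r).$$

(ii) Inequality (2.3) is equivalent to $\langle x-u,x-q\rangle\ge\frac{1-\theta}2\|x-u\|^2$.

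(iii) Closedness follows from demiclosedness. Let $y=(1-t)z_1+tz_2$, where $z_1,z_2\in F(U)$ and $0<t<1$, and let $u\in P_Uy$. Suppose $u\ne y$. Then (2.4) shows that both $t\langle y-u,J_E(z_2-z_1)\rangle$ and $-(1-t)\langle y-u,J_E(z_2-z_1)\rangle$ are positive, which is impossible. ∎

**Definition 2.3** A bounded linear operator $B:H\to E$ is an *Opial operator* if $J_E(Be_n)\rightharpoonup0$ for every orthonormal sequence $\{e_n\}$ in $H$.

Recall that $E$ has *Opial's property* if $\liminf\|y_n\|<\liminf\|y_n-y\|$ whenever $y_n\rightharpoonup0$ and $y\neq0$. Hilbert spaces and the spaces $\ell_p$, $1<p<\infty$, have this property [23]. Its connection with duality mappings goes back to [12, 23].

**Lemma 2.4** *Let $B:H\to E$ be bounded and linear.*

(i) *If $B$ is an Opial operator, then for every unit vector $v\in E$ and every $\eta>0$ there is a finite set $W(v,\eta)\subset H$ such that*

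$$|\langle v,J_E(Bw)\rangle|\le\eta(\|w\|+\|Bw\|)\qquad\text{for all }w\perp W(v,\eta).\tag{2.5}$$

(ii) *Compact operators, and compact perturbations of Opial operators, are Opial operators.*

(iii) *If $B$ is not an Opial operator, then there are an orthonormal sequence $\{e_n\}$, a point $y\in E$ and $\eta'>0$ such that*

$$\|Be_n-y\|^2\le\|Be_n\|^2-\eta'\qquad\text{for all }n.\tag{2.6}$$

*Consequently, if $E$ has Opial's property, every $B$ is an Opial operator.*

*Proof* (i) Otherwise, by homogeneity, we can choose successively unit vectors $e_n\perp e_1,\dots,e_{n-1}$ with $|\langle v,J_E(Be_n)\rangle|>\eta$.

(ii) A compact operator sends orthonormal sequences to norm null sequences, and $J_E$ is uniformly continuous on bounded sets.

(iii) After passing to a subsequence, there are $v$ and $\eta>0$ with $\langle v,J_E(Be_n)\rangle\ge\eta$ for all $n$. For some small $t>0$, uniform continuity gives $\langle v,J_E(Be_n-tv)\rangle\ge\eta/2$ for all $n$. Now (2.1) yields (2.6) with $y=tv$ and $\eta'=t\eta$. The last assertion follows because $Be_n\rightharpoonup0$. ∎

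**Remark 2.5** The sets $W(v,\eta)$ are often explicit. If $E$ is a Hilbert space, take $\{B^*v\}$. If $E=\ell_p$, choose $m$ with $\sum_{j>m}|v_j|^p\le\eta^p$ and take the images under $B^*$ of the first $m$ coordinate functionals. This works because $J_Ey$ has the same support as $y$.

We also use the following standard results.

**Lemma 2.6** (see [3, 25]) *Let $Q:E\to2^{E^*}$ and $M:H\to2^H$ be maximal monotone, and let $N:H\to H$ be $\alpha$-inverse strongly monotone.*

(i) *For $\mu>0$ and $y\in E$, there is a unique point $T^Q_\mu y$ with $J_E(y-T^Q_\mu y)\in\mu Q(T^Q_\mu y)$.*

(ii) *The set $Q^{-1}(0)$ is closed and convex. If $y_n\rightharpoonup y$, $y_n^*\in Qy_n$ and $y_n^*\to0$, then $0\in Qy$.*

(iii) *The operator $M+N$ is maximal monotone. Put $J^M_\lambda=(\mathrm{Id}+\lambda M)^{-1}$. For $0<\lambda\le2\alpha$, the mapping $J^M_\lambda(\mathrm{Id}-\lambda N)$ is nonexpansive, with fixed point set $(M+N)^{-1}(0)$.*

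**Lemma 2.7**

(i) (Goebel, Lim; see [11, 16]) *Every bounded sequence in $E$ has a subsequence $\{y_n\}$ for which there is $z\in E$ with $\lim\|y_n-z\|<\liminf\|y_n-y\|$ for all $y\ne z$.*

(ii) (Bessaga–Pełczyński [4]) *A weakly null sequence that is bounded away from zero has a basic subsequence.*

In (i), $z$ is the asymptotic center of a regular subsequence.

## 3 Main results

We begin by constructing a substitute for the step (1.2).

In Lemmas 3.1 and 3.2, $B$ is an Opial operator, $U\in\mathcal D(E)$, and $\Omega=B^{-1}(F(U))\ne\emptyset$. We write

$$\Omega_R=\{q\in\Omega:\|q\|\le R,\ \|Bq\|\le R\},\qquad \operatorname{res}(z)=\operatorname{dist}(Bz,UBz).$$

The constructions use the gauge $\varphi$, the sets $W(v,\eta)$ and a modulus of continuity of $J_E$ on bounded sets. They do not use $\|B\|$.

**Lemma 3.1** *Let $a\in H$, $R\ge1$ and $\varepsilon>0$. With finitely many evaluations of $B$ and $P_U$, one can construct a finite, possibly empty, set $Z\subset H$ such that:*

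(i) *$\|z\|\le R$ and $\operatorname{res}(z)\le\varepsilon$ for every $z\in Z$;*

(ii) *for every $q\in\Omega_R$, there is $z\in Z$ with $|\langle a,q-z\rangle|\le\varepsilon$.*

*Proof* For a trial value $b\ge1$, put $r=(b+1)R$ and $\phi=\varphi(r,\varepsilon)$. Choose $\eta>0$ such that $\eta\|a\|\le\varepsilon$ and

$$\|J_Ey-J_Ey'\|\le\phi/3\quad\text{whenever }\|y\|,\|y'\|\le r,\ \|y-y'\|\le2b\eta.\tag{3.1}$$

Fix an integer $m\ge R^2/\eta^2$ and put $V_0=\operatorname{span}\{a\}$.

For $j=0,\dots,m-1$, take a finite $\eta$-net $Z_j$ inside the ball $\{z\in V_j:\|z\|\le R\}$. For each $z\in Z_j$, choose $u_z\in P_U(Bz)$ and put $v_z=Bz-u_z$. Let $V_{j+1}$ be the finite-dimensional space spanned by $V_j$ and the sets

$$W\big(v_z/\|v_z\|,\ \phi/(6r)\big),\qquad z\in Z_j,\ v_z\ne0.$$

Carry this out for $b=1,2,4,\dots$, until $\|Bz\|\le b/2$ on a finite $\frac12$-net of the unit sphere of $V_m$. This happens at the latest when $b\ge2\|B\|$, and it implies $\|Bz\|\le b\|z\|$ on $V_m$. For this $b$, define

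$$Z=\{z\in Z_0\cup\dots\cup Z_{m-1}:\|v_z\|\le\varepsilon\}.$$

Then (i) holds.

Let $q\in\Omega_R$, and let $P_j$ be the orthogonal projection onto $V_j$. Since

$$\sum_{j<m}\|P_{j+1}q-P_jq\|^2\le R^2,$$

some $j<m$ satisfies $\|P_{j+1}q-P_jq\|\le\eta$. Choose $z\in Z_j$ with $\|z-P_jq\|\le\eta$. As $a\in V_j$,

$$|\langle a,q-z\rangle|=|\langle a,P_jq-z\rangle|\le\varepsilon.$$

It remains to show that $z\in Z$. The vector $w=P_{j+1}q-q$ is orthogonal to $V_{j+1}$. The norms of $w$, $Bw$ and $Bz-Bq$ are at most $r$, and

$$\|(Bz-Bq)-Bw\|=\|B(z-P_{j+1}q)\|\le2b\eta .$$

Suppose $\|v_z\|>\varepsilon$, and put $v=v_z/\|v_z\|$. Then (2.4), (3.1) and (2.5) give

$$\phi\le\langle v,J_E(Bz-Bq)\rangle\le\frac\phi3+|\langle v,J_E(Bw)\rangle|\le\frac{2\phi}3,$$

a contradiction. ∎

**Lemma 3.2** *Let $R_*$ be any number with $\Omega_{R_*}\ne\emptyset$; it need not be known. Given $x\in H$, $R\ge1$ and $\varepsilon>0$, finitely many applications of Lemma 3.1 produce a point $p=\Pi(x,R,\varepsilon)$ with the following properties.*

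(i) *The point $p$ is a convex combination of points $z$ with $\operatorname{res}(z)\le\varepsilon$ and $\|z\|\le\max\{R,R_*+1\}$.*

(ii) *For all $q\in\Omega_R$,*

$$\|p-q\|^2\le\|x-q\|^2-\|x-p\|^2+4\varepsilon.$$

(iii) *If $\{R_n\}$ is bounded, $\varepsilon_n\to0$ and $\Pi(x_n,R_n,\varepsilon_n)\rightharpoonup\bar p$, then $\bar p\in\Omega$.*

*Proof* Apply Lemma 3.1 with $a=0$ and radii $R,R+1,\dots$, until $Z\ne\emptyset$. This happens at a radius at most $\max\{R,R_*+1\}$. Let $p$ be a point of that set.

Next apply Lemma 3.1 with $a=x-p$ and radius $R$. If $\langle x-p,z-p\rangle\le\varepsilon$ for all $z\in Z$, stop. Otherwise choose $z\in Z$ violating this inequality, replace $p$ by the point of $[p,z]$ nearest to $x$, and repeat.

Property (i) is preserved. Put $D=2\max\{R,R_*+1\}$ and $t=\min\{1,\varepsilon/D^2\}$. Each replacement decreases $\|x-p\|^2$ by at least $2t\varepsilon-t^2D^2\ge t\varepsilon$, so the process stops. At that moment Lemma 3.1(ii) gives $\langle x-p,q-p\rangle\le2\varepsilon$ for every $q\in\Omega_R$. This is equivalent to (ii).

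For (iii), note that $\Omega$ is closed and convex by Lemma 2.2. Put $a=\bar p-P_\Omega\bar p$. By (i), there is a bounded sequence $\{z_n\}$ with

$$\operatorname{res}(z_n)\le\varepsilon_n,\qquad\langle a,z_n\rangle\ge\langle a,\Pi(x_n,R_n,\varepsilon_n)\rangle.$$

A weak cluster point $z$ of $\{z_n\}$ belongs to $\Omega$ by demiclosedness. Hence $\langle a,\bar p\rangle\le\langle a,z\rangle\le\langle a,P_\Omega\bar p\rangle$, which forces $a=0$. ∎

We can now describe the iteration. Let $I,J,K,L\ge0$ be integers, and assume the following.

- **(A1)** Each $A^i:H\to E$ is bounded and linear. Each $Q^i:E\to2^{E^*}$ and $M^j:H\to2^H$ is maximal monotone, and $N^j:H\to H$ is $\alpha^j$-inverse strongly monotone.
- **(A2)** Each $S^k:H\to P(H)$ is type-one demicontractive with coefficient $\theta^k$, and $\mathrm{Id}-S^k$ is demiclosed at zero.
- **(A3)** Each $B^l:H\to E$ is an Opial operator, and $U^l\in\mathcal D(E)$.
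- **(A4)** The solution set $\Upsilon$ of (1.1), (1.4) is nonempty.
- **(A5)** The mappings $f_n:H\to H$ are contractions with a common constant $\rho\in(0,1)$, and they converge pointwise to $f$.

By Lemmas 2.2 and 2.6, $\Upsilon$ is closed and convex. Thus there is a unique point $x^*=P_\Upsilon f(x^*)$.

Let $\Pi^l$ be the procedure of Lemma 3.2 for $(B^l,U^l)$. Define an equivalent norm on $H$ by

$$|x|=\max\{\|x\|,\|B^1x\|,\dots,\|B^Lx\|\}.$$

Fix $x_1\in H$, $\nu\in(0,1)$ and $\mu^i>0$, and put $R_1=1+|x_1|$. Define

$$
\begin{cases}
r_n^i=A^ix_n-T^{Q^i}_{\mu^i}A^ix_n,\quad d_n^i=(A^i)^*J_Er_n^i,\quad w_n^i=x_n-\gamma_n^id_n^i,\\[2pt]
w_n=\eta_n^0x_n+\sum_{i=1}^I\eta_n^iw_n^i,\\[2pt]
y_n^j=J^{M^j}_{\lambda_n^j}(w_n-\lambda_n^jN^jw_n),\quad y_n=\alpha_n^0w_n+\sum_{j=1}^J\alpha_n^jy_n^j,\\[2pt]
u_n^k\in P_{S^k}x_n,\quad p_n^l=\Pi^l(x_n,R_n,\beta_n^2),\\[2pt]
u_n=\zeta_n^0x_n+\sum_{k=1}^K\zeta_n^ku_n^k+\sum_{l=1}^L\chi_n^lp_n^l,\\[2pt]
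t_n=\sigma_nx_n+(1-\sigma_n)(\nu u_n+(1-\nu)y_n),\\[2pt]
x_{n+1}=\beta_nf_n(x_n)+(1-\beta_n)t_n .
\end{cases}\tag{3.2}
$$

Here $w_n,y_n,u_n,t_n$ are convex combinations, $\gamma_n^i\ge0$, $\lambda_n^j>0$, and $\beta_n^2$ is the square of $\beta_n\in(0,1)$. The search radius is updated by

$$R_{n+1}=\max\Big\{R_n,\ 1+|x_{n+1}|,\ \frac{\Delta_1+\dots+\Delta_n}{1+\beta_1+\dots+\beta_n}\Big\},\tag{3.3}$$

where

$$\Delta_n=\sum_i\big(\|d_n^i\|^2+\|w_n^i-x_n\|^2\big)+\sum_j\|y_n^j-w_n\|^2+\sum_k\|u_n^k-x_n\|^2+\sum_l\|p_n^l-x_n\|^2 .$$

We impose three conditions on the parameters. In (C2) and (C3), $c\in(0,1)$ is a constant and $n$ is sufficiently large.

- **(C1)** $\beta_n\to0$ and $\sum\beta_n=\infty$.
- **(C2)** All the weights $\eta_n^i,\alpha_n^j,\zeta_n^k,\chi_n^l$, including those with superscript $0$, are at least $c$. Also $\zeta_n^0-\theta^k\ge c$ and $1-\sigma_n\ge c$.
- **(C3)** $c\le\lambda_n^j\le2\alpha^j$, and $c\le\gamma_n^i\le2\|r_n^i\|^2/\|d_n^i\|^2-c$ whenever $r_n^i\ne0$.

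By (3.4) below, $r_n^i\neq0$ implies $d_n^i\ne0$. The choice $\gamma_n^i=\|r_n^i\|^2/\|d_n^i\|^2$ is admissible and does not involve $\|A^i\|$.

**Lemma 3.3** *Under* (A1)–(A5) *and* (C1)–(C3), *the sequences $\{x_n\}$ and $\{R_n\}$ are bounded, and $\liminf\Delta_n=0$.*

*Proof* Let $q\in\Upsilon$. Monotonicity of $Q^i$ gives $\langle T^{Q^i}_{\mu^i}A^ix_n-A^iq,J_Er_n^i\rangle\ge0$, that is,

$$\|r_n^i\|^2\le\langle x_n-q,d_n^i\rangle.\tag{3.4}$$

For large $n$, condition (C3) then yields

$$\|w_n^i-q\|^2\le\|x_n-q\|^2-\gamma_n^i\big(2\|r_n^i\|^2-\gamma_n^i\|d_n^i\|^2\big)\le\|x_n-q\|^2-c^2\|d_n^i\|^2.$$

Suppose also that $|q|\le R_n$. Combining (2.2) with this estimate, Lemma 2.6(iii), (2.3) and Lemma 3.2(ii), we obtain

$$
\begin{aligned}
\|w_n-q\|^2&\le\|x_n-q\|^2-c^3\sum_i\big(\|d_n^i\|^2+\|w_n^i-x_n\|^2\big),\\
\|y_n-q\|^2&\le\|w_n-q\|^2-c^2\sum_j\|y_n^j-w_n\|^2,\\
\|u_n-q\|^2&\le\|x_n-q\|^2-c^2\sum_k\|u_n^k-x_n\|^2-c\sum_l\|p_n^l-x_n\|^2+4\beta_n^2 .
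\end{aligned}
$$

Put $c_1=c^4\min\{\nu,1-\nu\}$. It follows that, for large $n$,

$$\|t_n-q\|^2\le\|x_n-q\|^2-c_1\Delta_n+4\beta_n^2\qquad(q\in\Upsilon,\ |q|\le R_n).\tag{3.5}$$

If $R_n<|x^*|$ for all $n$, then $\{R_n\}$ is bounded. Otherwise (3.5) holds with $q=x^*$ for all large $n$. In that case put $m_0=\sup_n\|f_n(x^*)-x^*\|$. Then

$$\|f_n(x_n)-x^*\|^2\le\rho\|x_n-x^*\|^2+\frac{m_0^2}{1-\rho},$$

and so, for large $n$,

$$\|x_{n+1}-x^*\|^2\le(1-(1-\rho)\beta_n)\|x_n-x^*\|^2+\beta_n\Big(\frac{m_0^2}{1-\rho}+4\Big)-\frac{c_1}2\Delta_n .$$

By induction, $\{x_n\}$ is bounded. Summing gives $\sum_{s\le n}\Delta_s=O(1+\sum_{s\le n}\beta_s)$. Hence $\{R_n\}$ is bounded in this case too.

In both cases $R_n$ increases to a finite limit $R$. By (3.3),

$$|x_n|\le R-1,\qquad\sum_{s\le n}\Delta_s\le R\Big(1+\sum_{s\le n}\beta_s\Big)=o(n).\tag{3.6}$$

This proves the lemma. ∎

**Theorem 3.4** *Let $H$ be a real Hilbert space and $E$ a real uniformly convex and uniformly smooth Banach space. Under* (A1)–(A5) *and* (C1)–(C3), *the sequence $\{x_n\}$ generated by (3.2)–(3.3) converges strongly to $x^*=P_\Upsilon f(x^*)$.*

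*Proof* Let $R=\lim R_n$ and $\Upsilon_0=\{q\in\Upsilon:|q|\le R-\frac12\}$.

*Step 1: if $\Delta_n\to0$ and $x_n\rightharpoonup x$ along a subsequence, then $x\in\Upsilon_0$.*

All limits in this step are taken along that subsequence. By (3.6), $|x|\le R-1$.

By (3.4), $r_n^i\to0$. Thus $T^{Q^i}_{\mu^i}A^ix_n\rightharpoonup A^ix$, and Lemma 2.6(i), (ii) give $0\in Q^i(A^ix)$.

Next, $y_n^j\rightharpoonup x$, and

$$\frac{w_n-y_n^j}{\lambda_n^j}+N^jy_n^j-N^jw_n\in(M^j+N^j)y_n^j .$$

The left side tends to zero, so $0\in(M^j+N^j)x$.

Since $\|u_n^k-x_n\|\to0$, demiclosedness gives $x\in F(S^k)$. Finally, $p_n^l\rightharpoonup x$, and Lemma 3.2(iii) gives $B^lx\in F(U^l)$.

*Step 2: $\{x_n\}$ converges strongly.*

By Lemma 3.3 and Step 1, the closed convex set $\Upsilon_0$ is nonempty. Let $\bar x=P_{\Upsilon_0}f(\bar x)$, $D_n=\|x_n-\bar x\|^2$ and $\kappa=1-\rho^2$. For large $n$ we have $|\bar x|\le R_n$. Write

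$$x_{n+1}-\bar x=\beta_n(f_n(x_n)-f_n(\bar x))+(1-\beta_n)(t_n-\bar x)+\beta_n(f_n(\bar x)-\bar x).$$

Using $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and (3.5), we get, for large $n$,

$$D_{n+1}\le(1-\kappa\beta_n)D_n-\frac{c_1}2\Delta_n+4\beta_n^2+2\beta_n\langle f_n(\bar x)-\bar x,x_{n+1}-\bar x\rangle.\tag{3.7}$$

Fix $\varepsilon>0$. We claim that, for all large $n$,

$$D_{n+1}\ge\varepsilon\quad\Longrightarrow\quad D_{n+1}\le D_n-\kappa\varepsilon\beta_n/2.\tag{3.8}$$

Suppose that (3.8) fails along a subsequence. Along it, (3.7) gives $\Delta_n=O(\beta_n)\to0$. Since $\|t_n-x_n\|\le2\sqrt{\Delta_n}$, we have $x_{n+1}-x_n\to0$ and $\liminf D_n\ge\varepsilon$ along the subsequence. Passing to a further subsequence, we may assume $x_n\rightharpoonup x$. Step 1 gives $x\in\Upsilon_0$. Dividing (3.7) by $\beta_n$ yields

$$\kappa(D_n-\varepsilon/2)\le4\beta_n+2\langle f_n(\bar x)-\bar x,x_{n+1}-\bar x\rangle .$$

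The right side tends to $2\langle f(\bar x)-\bar x,x-\bar x\rangle\le0$, a contradiction. This proves (3.8).

Since $\sum\beta_n=\infty$, (3.8) shows that $D_n<\varepsilon$ for arbitrarily large $n$. It also shows that, for large $n$, $D_n<\varepsilon$ implies $D_{n+1}<\varepsilon$. Hence $x_n\to\bar x$.

*Step 3: $\bar x=x^*$.*

By (3.6), $|\bar x|\le R-1$. For any $q\in\Upsilon$, the point $\bar x+t(q-\bar x)$ therefore lies in $\Upsilon_0$ when $t>0$ is small. Consequently $\langle f(\bar x)-\bar x,q-\bar x\rangle\le0$ for all $q\in\Upsilon$, and $\bar x=x^*$. ∎

Lemmas 2.2(i) and 2.4 give the following consequence.

**Corollary 3.5** *Assume* (A1), (A2), (A4), (A5) *and* (C1)–(C3). *Let each $U^l:E\to E$ be nonexpansive and each $B^l:H\to E$ bounded and linear. Then $x_n\to x^*$ in each of the following cases:*

(i) *$E$ has Opial's property; in particular, $E=\ell_p$ with $1<p<\infty$;*

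(ii) *the operators $B^l$ are compact.*

**Remark 3.6** For $L=0$, the radius $R_n$ plays no role in (3.2). The nested weights of [13] are convex weights, so we recover Theorem 1.1. In addition, the limit is identified and the $f_n$ need only converge pointwise. These two refinements are routine; the new content is the case $L\ge1$.

Condition (C2) includes lower bounds that the proof in [13] uses but its statement omits. They cannot all be dropped. For example, if $L=0$, $f_n\equiv u$ and $\sum(1-\sigma_n)<\infty$, then $x_n\to u$ whether or not $u\in\Upsilon$.

We turn to the necessity of the condition on $B^l$. It suffices to consider the problem

$$\text{find }x\in C\text{ such that }Bx\in F(U),\tag{3.9}$$

where $C\subset H$ is nonempty, closed and convex, and $U:E\to E$ is nonexpansive. This is the case $I=K=0$, $J=L=1$, with $M^1$ the normal cone of $C$ and $N^1=0$.

A *method for $(B,C)$* is a deterministic rule that evaluates $U$ at points of $E$ and outputs points $x_1,x_2,\dots$ of $H$, each after finitely many evaluations. Its actions may depend in any way on $E$, $B$, $C$ and the answers already received. We call $(B,C)$ *strongly solvable* if some method converges strongly to a solution for every nonexpansive $U$ that makes (3.9) consistent. *Weakly solvable* is defined in the same way with weak convergence.

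Nonexpansive mappings between Banach spaces cannot in general be extended. We avoid this difficulty by using mappings whose range is a curve, together with McShane's extension formula [19].

**Lemma 3.7** *Let $Y\subset E$, and let $\Gamma:[0,\Lambda]\to E$ and $g:Y\to[0,\Lambda]$ be $1$-Lipschitz. Put $z=\Gamma(\Lambda)$ and*

$$\bar g(y)=\min\Big\{\Lambda,\ \inf_{y'\in Y}\big(g(y')+\|y-y'\|\big)\Big\},\qquad y\in E.$$

*Then $\bar g$ is a $1$-Lipschitz extension of $g$, and $U=\Gamma\circ\bar g$ is nonexpansive. If $\psi:E\to[0,\infty)$ is $1$-Lipschitz and $\Lambda-g(y)\le\psi(y-z)$ on $Y$, then $\|Uy-z\|\le\psi(y-z)$ on $E$.*

*Proof* The first assertions are immediate. For the last one, $\|Uy-z\|\le\Lambda-\bar g(y)$, and

$$\Lambda-\bar g(y)=\max\Big\{0,\ \sup_{y'\in Y}\big(\Lambda-g(y')-\|y-y'\|\big)\Big\}.\tag{3.10}$$

Each term on the right is at most $\psi(y-z)$. ∎

**Lemma 3.8** *Let $B:H\to E$ be bounded and linear. Let $h',e_0,e_1,\dots$ be orthonormal, and let $h\ne0$ be orthogonal to all of them. Suppose that:*

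(a) *$Bh'=0$, and $B$ is injective on the closed span of $h,e_0,e_1,\dots$;*

(b) *$r=\lim\|Be_n-Bh\|$ exists, and $\liminf\|Be_n-y\|>r$ for every $y\ne Bh$.*

*Then there is a nonempty bounded closed convex set $C\subset H$ such that $(B,C)$ is not weakly solvable.*

*Proof* *Step 1: the set $C$.*

Choose $\pi:\{1,2,\dots\}\to\{0,1,\dots\}$ such that $\pi(n)<n$ and every $m\ge1$ has infinitely many preimages. Put $s_n=2^{-n}$, $b_0=0$ and $\epsilon_0=1$. For $n\ge1$, define

$$b_n=b_{\pi(n)}+s_{\pi(n)}e_n,\qquad\epsilon_n=-\epsilon_{\pi(n)},\qquad a_n=b_n+s_nh+\epsilon_nh'.$$

The sequence $\{a_n\}$ is bounded. Let $C_0$ be its closed convex hull, and put $C=C_0+[0,1]e_0$. We claim that, for $m\ge1$ and $\tau\in[0,1]$,

$$x\in C,\quad Bx=B(a_m+\tau e_0)\quad\Longrightarrow\quad x=a_m+\tau e_0.\tag{3.11}$$

Consider the functional

$$\ell(x)=\frac{\langle x,e_m\rangle}{s_{\pi(m)}}+\frac{\langle x,h\rangle}{\|h\|^2}.$$

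We have $\ell(a_n)=1+s_n$ if $m$ occurs among $n,\pi(n),\pi(\pi(n)),\dots$, and $\ell(a_n)=s_n$ otherwise. Thus $\ell(a_n)\le\ell(a_m)-s_m/2$ for $n\ne m$. The inequality

$$\|x-a_m\|\le\frac{2\operatorname{diam}C_0}{s_m}\big(\ell(a_m)-\ell(x)\big)$$

therefore holds at every $a_n$. By convexity and continuity, it holds on $C_0$.

Under the hypothesis of (3.11), condition (a) gives $x=a_m+\tau e_0+th'$ for some $t$. Since $C_0\perp e_0$, we have $a_m+th'\in C_0$. As $\ell(h')=0$, the last inequality forces $t=0$.

*Step 2: a rule for answering queries.*

Put

$$\psi(y)=\liminf_n\|Be_n-Bh-y\|-r,\qquad \psi_m(y)=(1-s_m)s_m\psi(y/s_m)\quad(m\ge1).$$

By (b), $\psi_m(y)>0$ for $y\ne0$. Also $\psi_m$ is $1$-Lipschitz, and

$$(1-s_m)(\|y\|-2rs_m)\le\psi_m(y)\le(1-s_m)\|y\|.\tag{3.12}$$

We maintain the following data:

- an index $m\ge1$ and a number $\tau\in[0,1]$;
- a polygonal path $\Gamma:[0,\Lambda]\to E$, parametrized by arc length and ending at $z=B(a_m+\tau e_0)$;
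- the finite set $Y$ of points queried so far, and a $1$-Lipschitz function $g:Y\to[0,\Lambda]$ such that the answer given at $y$ was $\Gamma(g(y))$.

They will always satisfy

$$\Lambda-g(y)<\psi_m(y-z)\qquad(y\in Y).\tag{3.13}$$

Initially $m=1$, $\tau=\Lambda=0$ and $Y=\emptyset$.

Let $y$ be the $i$-th query. If $y=z$, first increase $\tau$ by a positive amount at most $2^{-i}$, and prolong $\Gamma$ by a segment to the new point $z$. We choose the amount so small that the finitely many strict inequalities (3.13) persist. Now $y\ne z$, because $Be_0\ne0$.

Set $g(y)=\bar g(y)$, add $y$ to $Y$, and answer $\Gamma(g(y))$. By (3.10), inequality (3.13) also holds at the new point.

*Step 3: changing the index.*

At any moment we can replace $m$ by some $n\in\pi^{-1}(m)$ and keep (3.13). To see this, prolong $\Gamma$ by the segment to

$$z_n=B(a_n+\tau e_0)=z+s_m(Be_n-Bh)+s_nBh.$$

As $n\to\infty$ in $\pi^{-1}(m)$, the new length $\Lambda_n$ tends to $\Lambda+s_mr$. For $y\in Y$, (3.12) and (3.13) give

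$$
\begin{aligned}
\liminf_n\psi_n(y-z_n)&=\liminf_n\|y-z_n\|\\
&\ge s_m\psi\big((y-z)/s_m\big)+s_mr\\
&>\Lambda-g(y)+s_mr .
\end{aligned}
$$

Since $Y$ is finite, every sufficiently large $n\in\pi^{-1}(m)$ satisfies $\Lambda_n-g(y)<\psi_n(y-z_n)$ on $Y$. The added segment has length at most $s_m(\|B\|+2\|Bh\|)$.

*Step 4: forcing an oscillation.*

Suppose that some method solves $(B,C)$ weakly. Consider any finite state of the construction, with index $m$, and continue the run forever by Step 2 alone.

The total length stays finite, so the data have limits $\tau,\Lambda,\Gamma,z,Y,g$. These satisfy $\Lambda-g(y)\le\psi_m(y-z)$ on $Y$. By Lemma 3.7 and (3.12), there is a nonexpansive mapping $U$ that agrees with all the answers and satisfies

$$\|Uy-z\|\le(1-s_m)\|y-z\|\qquad(y\in E).$$

Thus $F(U)=\{z\}$. By (3.11), the only solution of (3.9) is $a_m+\tau e_0$. The run just described is the run of the method on this $U$. Hence, after finitely many further queries, the method issues a new output $x_s$ with

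$$\epsilon_m\langle x_s,h'\rangle>\tfrac12.\tag{3.14}$$

Interrupt the run at that output, change the index by Step 3, and repeat the argument. We obtain an infinite run with indices $m_1<m_2<\cdots$, whose signs $\epsilon_{m_j}$ alternate. Its total length is finite, because $\sum_js_{m_j}<\infty$ and $\tau\le1$.

By (3.12) and (3.13), the limiting data of this run satisfy $\Lambda-g(y)\le\|y-z\|$ on $Y$. Lemma 3.7 gives a nonexpansive $U$ that agrees with all the answers and fixes $z$. The points $a_{m_{2j}}+\tau e_0$ converge in norm to a point $x\in C$ with $Bx=z$, so (3.9) is consistent for this $U$.

However, (3.14) shows that $\langle x_s,h'\rangle$ is infinitely often greater than $\frac12$ and infinitely often less than $-\frac12$. The outputs do not converge weakly, a contradiction. ∎

**Theorem 3.9** *Let $H$ be a real Hilbert space, $E$ a real uniformly convex and uniformly smooth Banach space, and $B:H\to E$ a bounded linear operator. The following are equivalent.*

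(i) *$B$ is an Opial operator.*

(ii) *$(B',C)$ is strongly solvable whenever $B'-B$ is a compact linear operator and $C$ is nonempty, closed and convex.*

(iii) *$(B',C)$ is weakly solvable whenever $B'-B$ is a bounded linear operator of rank at most two and $C$ is nonempty, bounded, closed and convex.*

*Proof* The implication (i)⇒(ii) follows from Lemma 2.4(ii) and Theorem 3.4, since the gauge in Lemma 2.2(i) does not depend on $U$. The implication (ii)⇒(iii) is clear.

Suppose that (i) fails, and take $\{e_n\}$ as in (2.6). Then $\{Be_n\}$ is weakly null and bounded away from zero. By Lemma 2.7, we may assume that it is basic and that, for some $z\in E$,

$$\lim\|Be_n-z\|<\liminf\|Be_n-y\|\qquad\text{for all }y\ne z.$$

By (2.6), $z\ne0$.

The closed spans of the tails of a basic sequence have intersection $\{0\}$. We may therefore discard finitely many terms, at least two, so that $z$ lies outside the closed span of the remaining $Be_n$. Call two of the discarded vectors $h$ and $h'$, and relabel the remaining ones $e_0,e_1,\dots$.

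Define $B'h=z$, $B'h'=0$ and $B'=B$ on $\{h,h'\}^\perp$. Then $B'-B$ has rank at most two, and $B'$ satisfies the hypotheses of Lemma 3.8. Hence (iii) fails. ∎

## 4 Application to split convex minimization and accretive inclusion problems

An operator $V:E\to2^E$ is *$m$-accretive* if $\mathrm{Id}+V$ is onto and $\langle v-v',J_E(y-y')\rangle\ge0$ whenever $v\in Vy$ and $v'\in Vy'$. Its resolvent $(\mathrm{Id}+V)^{-1}$ is then a nonexpansive mapping of $E$ with fixed point set $V^{-1}(0)$.

Let $F^j:H\to\mathbb R$ be convex and differentiable, with $(1/\alpha^j)$-Lipschitz gradient. Let $G_1^j$ and $G_2^i$ be proper, convex and lower semicontinuous functions on $H$ and $E$, respectively. We seek $x\in\bigcap_kF(S^k)$ such that

$$x\in\operatorname{argmin}(F^j+G_1^j),\qquad A^ix\in\operatorname{argmin}G_2^i,\qquad0\in V^l(B^lx)\tag{4.1}$$

for all $i,j,l$. Without the last group of constraints, this is the problem of [13, Section 4].

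**Theorem 4.1** *Let the $A^i$ be bounded and linear, the $B^l$ Opial operators and the $V^l$ $m$-accretive. Assume* (A2), (A5) *and* (C1)–(C3), *and suppose that the solution set $\Upsilon$ of (4.1) is nonempty. Generate $\{x_n\}$ by (3.2)–(3.3) with*

$$M^j=\partial G_1^j,\quad N^j=\nabla F^j,\quad Q^i=\partial G_2^i,\quad U^l=(\mathrm{Id}+V^l)^{-1}.$$

*Then $\{x_n\}$ converges strongly to $x^*=P_\Upsilon f(x^*)$.*

*Proof* Subdifferentials of proper convex lower semicontinuous functions are maximal monotone. By the Baillon–Haddad theorem [1], $\nabla F^j$ is $\alpha^j$-inverse strongly monotone. By Lemma 2.2(i), $U^l\in\mathcal D(E)$. With these choices (4.1) coincides with (1.1), (1.4), and Theorem 3.4 applies. ∎

## 5 Examples

**Example 5.1** (The step (1.2) fails for nonexpansive mappings) Let $H=\mathbb R$, and let $E$ be $\mathbb R^2$ with the $4$-norm. Put

$$At=t(2,1),\qquad Uy=\frac{8y_1+y_2}{17}\Big(\frac74,\frac32\Big).$$

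Then $\|U\|^4=((7/4)^4+(3/2)^4)/17<1$. Thus $U$ is a contraction, and $t=0$ is the only solution of $At\in F(U)$.

We have $At-UAt=t(\frac14,-\frac12)$, and $J_E(\frac14,-\frac12)$ is a positive multiple of $(1,-8)$. Hence $A^*J_E(At-UAt)=-\kappa t$ for some $\kappa>0$. Inequality (1.3) fails, and (1.2) becomes $t\mapsto(1+\gamma\kappa)t$.

Suppose $U$ is substituted for the metric resolvent in the iteration of [13], with $f_n=0$ and all other constraints trivial. Under (C1)–(C3) we get $x_{n+1}=(1-\beta_n)(1+\tau_n)x_n$ with $\liminf\tau_n>0$. So $|x_n|\to\infty$ whenever $x_1\ne0$. By contrast, Corollary 3.5 applies with $B^1=A$.

For the next two examples, fix $p\in(1,\infty)$ with $p\ne2$. For $n\geq 0$ and $t\in[0,1]$, let $X_n(t)=\sqrt2$ if the $(n+1)$-st ternary digit of $t$ is $0$, and let $X_n(t)=-1/\sqrt2$ otherwise. These functions are independent, with mean zero and variance one.

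The strictly convex function $\Psi(s)=\int_0^1|X_0(t)-s|^p\,dt$ has a unique minimizer $s_*$. Direct differentiation shows that $\Psi'(0)=0$ only when $2^{p-1}=2$. Hence $s_*\ne0$.

We use a consequence of the Marcinkiewicz–Zygmund inequality [18]. If $\xi_n$ are independent, identically distributed, bounded and of mean zero, and $1<s<\infty$, then

$$\Big\|\sum_nt_n\xi_n\Big\|_s\le\text{const}\cdot\Big(\sum_nt_n^2\Big)^{1/2}.\tag{5.1}$$

**Example 5.2** (No method exists in $L_p$) For every $y\in L_p[0,1]$,

$$\lim_n\|X_n-y\|_p^p=\int_0^1\Psi(y(t))\,dt .$$

This follows from independence when $y$ depends on finitely many digits, and from density in general. The right side is minimized only by the constant function $s_*$.

Let $H_0$ be the closed span of $1,X_0,X_1,\dots$ in $L_2[0,1]$, and put $H=H_0\oplus\mathbb R$. By (5.1), $B(x,t)=x$ defines a bounded operator into $E=L_p[0,1]$. Lemma 3.8 applies with $e_n=(X_n,0)$, $h=(s_*,0)$ and $h'=(0,1)$. Therefore some pair $(B,C)$ is not weakly solvable.

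For $1<p<2$, the same holds for the canonical inclusion $L_2[0,2]\subset L_p[0,2]$. First apply Lemma 3.8 to the restriction operator $L_2[0,2]\to L_p[0,1]$, with $e_n$ and $h$ extended by zero and $h'=\mathbf 1_{[1,2]}$. A nonexpansive mapping $U$ of $L_p[0,1]$ gives a nonexpansive mapping $U\oplus\mathrm{Id}$ of $L_p[0,2]$. The two problems (3.9) have the same solutions, and an evaluation of $U\oplus\mathrm{Id}$ costs one evaluation of $U$. A method for the inclusion would thus give a method for the restriction operator.

**Example 5.3** (No dimension-free complexity bound exists in $\ell_p$) We prove the following statement.

*There is $b>0$, depending only on $p\neq2$, with this property. For every integer $m$, there are a Euclidean space $H$ and an operator $B:H\to\ell_p$ with $\|B\|\le b$ such that every deterministic method making at most $m$ evaluations returns a point $x$ with*

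$$\|Bx-UBx\|\ge|s_*|$$

*for some nonexpansive $U$ for which $B^{-1}(F(U))$ contains a point of norm at most $2$.*

For an integer $N$, identify the functions of the first $N+1$ digits in $L_p[0,1]$ isometrically with a coordinate subspace of $E=\ell_p$. Let $H=\mathbb R^{N+1}$ and $Be_n=X_n$ for $0\le n\le N$. By (5.1), $\|B\|$ is bounded independently of $N$.

Put $w_n=X_n-s_*$ and $r=\|w_n\|$. The norming functionals $\phi_n=|w_n|^{p-2}w_n/r^{p-1}$ are independent, identically distributed and bounded. They have mean zero because $\Psi'(s_*)=0$. By (5.1),

$$\Big\|\sum_{n\in G}\phi_n\Big\|\le c_p\sqrt{\#G}\qquad\text{for every }G\subset\{1,\dots,N\}.$$

For $t>0$, choose $\kappa=\kappa(t)\in(0,r]$ such that

$$(r+\kappa)\big(1-\delta_E(\min\{2,t/(2r)\})\big)\le r-\kappa.$$

Suppose $\|v\|\ge t$ and $\|w_n-v\|<r+\kappa$. Then $\|v\|\le3r$ and $\|w_n-v/2\|\le r-\kappa$, so $\langle v,\phi_n\rangle\ge2\kappa$. Summing over such $n$ gives

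$$\#\{n\ge1:\|w_n-v\|<r+\kappa(t)\}\le\Big(\frac{3rc_p}{2\kappa(t)}\Big)^2\qquad(\|v\|\ge t).\tag{5.2}$$

We answer queries with data $\Gamma,\Lambda,z,Y,g$ as in Lemma 3.7. We also keep a set $G$ of indices and a number $\sigma>0$ such that

$$\Lambda-g(y)+\sigma\le\|y-z-w_n\|-r\qquad(y\in Y,\ n\in G).\tag{5.3}$$

Initially $z=s_*$, $\Lambda=0$, $Y=\emptyset$, $G=\{1,\dots,N\}$ and $\sigma=\|X_0\|$. On a query $y$, proceed as follows.

1. If $\|y-z\|<\sigma/8$, prolong $\Gamma$ by a segment of length $\sigma/4$ in the direction $X_0$. In either case we now have $\|y-z\|\ge\sigma/8$, and (5.3) holds with $\sigma/2$ in place of $\sigma$.
2. Delete from $G$ the indices with $\|y-z-w_n\|<r+\kappa(\sigma/8)$.
3. Put $g(y)=\bar g(y)$, add $y$ to $Y$, and answer $\Gamma(g(y))$. Replace $\sigma$ by $\min\{\sigma/2,\kappa(\sigma/8)\}$.

By (3.10), inequality (5.3) is preserved. When the method returns $x$, treat $Bx$ as one more query.

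The successive values of $\sigma$ depend neither on $N$ nor on the method. By (5.2), the number of deleted indices is bounded in terms of $m$ and $p$. For sufficiently large $N$, some index $n$ therefore remains in $G$.

At the end, $z=s_*+\tau X_0$ with $0\le\tau\le\frac12$. Prolong $\Gamma$ by the segment to $z+w_n=B(e_n+\tau e_0)$. By (5.3) and Lemma 3.7, a nonexpansive mapping $U$ fixes this point and agrees with all the answers. Finally, $UBx$ lies on the line $s_*+\mathbb RX_0$. So $Bx-UBx$ has mean $-s_*$, and its norm is at least $|s_*|$. This proves the statement.

## 6 Conclusion

We have extended the theorem of Izuchukwu, Isiogugu and Okeke to fixed point constraints for nonexpansive mappings, and for mappings of the class $\mathcal D(E)$, acting in the Banach space. For consistent problems, strong convergence holds whenever the new coupling operators are Opial operators. This covers all bounded operators into $\ell_p$, $1<p<\infty$, and all compact operators. For deterministic methods the condition is necessary up to a perturbation of rank two, and it cannot be omitted in any $L_p[0,1]$ with $1<p<\infty$, $p\ne2$.

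The search in Lemma 3.1 is finite, but we do not claim that it is practical. Example 5.3 shows that in $\ell_p$, $p\ne2$, no deterministic method can have a dimension-free evaluation bound. We have not treated randomized methods, and we have not decided whether the perturbation in Theorem 3.9 can be avoided.
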